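# AuditFedZO: Optimal Probe Complexity of One-Round Line Search for Federated Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can choose a direction and a step size from one batch of function values. The existing descent guarantee for such a line search fits a degree-$p$ polynomial in an $r$-dimensional subspace, which takes $\binom{r+p}{p}-1$ probes per client. We show that the fit is unnecessary. Random probes, drawn before the direction is known, bound the Taylor coefficients along that direction without a known curvature bound. For $N$ clients in dimension $d$ and failure probability $\delta$, the optimal number of probes per client under full participation has order
$$\min\Big\{r^p,\ r+\frac{\log(1/\delta)}{\log(1+dN/r^p)}\Big\}.$$
The lower bound holds for every randomized one-round rule. We also determine the optimal total number of probes under partial participation with bounded client dissimilarity and sufficiently many participants. In both regimes, with high probability, every move satisfies the true Armijo condition and the iterates reach an approximately stationary point.

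## 1 Introduction

In federated zeroth-order optimization, clients evaluate their objectives at points chosen by the server and upload the resulting scalars. Ordinary line search needs a further exchange, because its trial points depend on the estimated direction. Anonymous (2027) removes that exchange with SurrFedZO and ProbFedZO, which fit a polynomial surrogate and run the Armijo test on the server.

Their main theorem states that an accepted step decreases the global objective, up to a model error. It requires enough probes to determine every polynomial of degree $p$ in $r$ variables, so $K$ uploaded scalars support a subspace of dimension only about $K^{1/p}$. Under partial participation, confidence $1-\delta$ also requires a margin of $\sqrt{d^{\rm eff}/\delta}$ standard errors, where $d^{\rm eff}$ can be $\binom{r+p}{p}-1$. The probability of acceptance is not bounded below in that regime, so stationarity does not follow.

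We ask how many probes a one-round certificate needs. The Armijo test involves only the $p$ Taylor coefficients along the chosen direction. The difficulty is that the probes must be placed before this direction is known. Our contributions are the following.

- **Certification without a surrogate.** AuditFedZO gives the same descent inequality with probability $1-\delta$. Whenever $r^p\le dN$, it uses $O(r+\log(1/\delta))$ probes per client in place of $\Theta(r^p)$ (Theorem 1).
- **Partial participation.** Clients answer different probes, so the cost is divided among them. The sampling multiplier is $O(\sqrt{\log(1/\delta)})$, and $p$ scalar dissimilarity bounds replace the population covariance (Theorem 2).
- **Guaranteed progress.** Each round makes a quantified decrease with probability at least $3/4$. This gives monotone progress to approximate stationarity (Corollary 1).
- **Matching lower bounds.** Both probe counts are optimal up to constants for fixed $p$. A certificate that never fails needs $\Omega(r^p)$ probes (Theorem 3).

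## 2 Related Works

**Step size selection from function values.** The one-round protocol and the server-side Armijo test are due to Anonymous (2027), the closest earlier work. Stochastic line searches (Paquette & Scheinberg, 2020; Jin et al., 2021) and random-subspace trust-region methods (Cartis & Roberts, 2026; Chaudhry et al., 2026) evaluate a trial point after forming the direction. McGee et al. (2026) likewise probe along a direction that is already known. With such a second exchange, $O(r)$ probes easily suffice. Direct search (Bergou et al., 2020) needs one exchange but moves only to a probed point. Bandeira et al. (2012) reduce the cost of quadratic interpolation when the Hessian is sparse. We assume no such structure, and we know of no earlier tight bound for one-round certification.

**Random measurements.** Predicting a later-chosen linear functional from random measurements is the principle of classical shadows (Huang et al., 2020). Our unbiased estimator applies it to polynomials, and is related to the Stein-identity Hessian estimator of Balasubramanian & Ghadimi (2022). Amplification by medians goes back to Nemirovsky & Yudin (1983). Our lower bound hides a spike in Gaussian noise, as in tensor PCA (Montanari & Richard, 2014) and sketching lower bounds (Li & Woodruff, 2016). Here the spike is built from the gradient, so it obstructs every useful step at once.

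## 3 AuditFedZO: Line Search without a Surrogate

### 3.1 Setup and notation

The objective is $F=\frac1N\sum_{i=1}^NF_i$ on $\mathbb R^d$, with $d\ge2$. Fix a degree $p\ge2$, an Armijo parameter $c\in(0,1)$, a dimension $1\le r\le d$, a radius $\Delta>0$ and $\delta\in(0,1/100]$. Put $u=\log(1/\delta)$. Unless stated otherwise, $C$ denotes a large constant and $\gamma$ a small positive one, both depending only on $p$ and $c$.

At the current point $w$, a *probe* returns $F_i(w+z)-F_i(w)$ exactly. All probes of a round are chosen before any is answered.

**Assumption 1 (Smoothness).** There are homogeneous polynomials $T_{ij}$ of degree $j$ such that
$$\Big|F_i(w+z)-F_i(w)-\sum_{j=1}^pT_{ij}(z)\Big|\le L\|z\|^{p+1}\qquad\text{for }\|z\|\le\Delta .$$

This holds with $L=L_p/(p+1)!$ if the $p$th derivatives are $L_p$-Lipschitz. Write
$$T_j=\frac1N\sum_iT_{ij},\qquad \|T\|=\max_{\|z\|=1}|T(z)|,\qquad \Lambda_j^2=\frac1N\sum_i\|T_{ij}\|^2,\qquad \varepsilon=2L\Delta^p .$$
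Thus $T_1(z)=\langle\nabla F(w),z\rangle$. The server does not know the $\Lambda_j$. Progress is measured by
$$\Psi(s)=s\min\Big\{\Delta,\ \min_{2\le j\le p}(s/\Lambda_j)^{1/(j-1)}\Big\}.$$
Up to constants this is $\max_{0\le\eta\le\Delta}\{s\eta-\sum_{j\ge2}\Lambda_j\eta^j\}$, the decrease that the $\Lambda_j$ guarantee for the Taylor polynomial along a direction of slope $s$.

Each round uses a uniformly random $r$-dimensional subspace $\mathcal V$, with projection $\Pi$ and unit sphere $\mathbb S$.

### 3.2 Line queries

A *line query* along a unit vector $y$ consists of the $p$ probes $z=lhy/p$, $l=1,\dots,p$, where $h\le\Delta$. The server interpolates the answers by a univariate polynomial of degree $p$ that vanishes at zero. Inverting a fixed Vandermonde matrix shows that its $j$th coefficient is within $CLh^{p+1-j}$ of $T_{ij}(y)$. The algorithms use these coefficients in place of $T_{ij}(y)$.

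### 3.3 Audits

Let $\mathcal H_j$ be the space of homogeneous polynomials of degree $j$ on $\mathcal V$, with the inner product of the uniform law on $\mathbb S$. Its dimension is $D_j\le r^j$. Let $\mathcal K_j$ be its reproducing kernel. By rotation invariance, $\mathcal K_j(x,y)$ depends only on $\langle x,y\rangle$ for $x,y\in\mathbb S$, and
$$\mathbb E_y[P(y)\mathcal K_j(x,y)]=P(x)\quad(P\in\mathcal H_j),\qquad \mathbb E_y\mathcal K_j(x,y)^2=D_j,\qquad|\mathcal K_j|\le D_j. \tag{1}$$

An *audit* consists of two line queries along independent uniform $y,y'\in\mathbb S$. It serves all degrees at once. For $P\in\mathcal H_j$ and a direction $x\in\mathbb S$, define
$$a=\begin{cases}P(y')&j\text{ even},\\0&j\text{ odd},\end{cases}\qquad W=P(y)-a,\qquad Y=a+W\mathcal K_j(x,y).$$
The direction $x$ enters only the server's computation.

Given independent audits of $P_1,\dots,P_\ell\in\mathcal H_j$, with repetitions allowed, and a multiplier $M\ge1$, the *batch bound* is
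$$B=\frac1\ell\sum_{l=1}^\ell Y_l+\frac{Mr^{j/2}}{\ell}\Big(\sum_{l=1}^\ell W_l^2\Big)^{1/2}. \tag{2}$$
We always take $h=\Delta/(C_0Mr^p)$, with $C_0=C_0(p)$ large.

### 3.4 Applying the Armijo test

The server forms a direction $x$ and estimated upper bounds $U_j$ on $T_j(x)$. It also has an allowance $\bar\varepsilon\ge0$ for model error. If $U_1+\bar\varepsilon<0$, it takes the largest $\eta\in[0,\Delta]$ with
$$(1-c)U_1+\sum_{j=2}^pU_j\eta^{j-1}+\bar\varepsilon\le0. \tag{3}$$
If the first test fails or no such $\eta$ exists, it sets $\eta=0$. The next iterate is $w+\eta x$.

**Algorithm 1 (all clients participate).** Put $A=dN/r^p$, $k=\lceil1/A\rceil$ and $M=M_0\sqrt{2+A}$, with $M_0=M_0(p)$ large. Let $n$ be the least odd integer with $n\ge8p\log(p/\delta)/\log(2+A)$.

1. Draw $\mathcal V$. Every client answers line queries along a common orthonormal basis of $\mathcal V$, and $k$ audits for each of $n$ batches. All audits are independent given $\mathcal V$.
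2. Average the linear coefficients of the basis queries to get an estimate $v$ of $\Pi\nabla F(w)$. Set $x=-v/\|v\|$ and $U_1=-\|v\|$. If $v=0$, let $x$ be the first basis vector.
3. For $j\ge2$, compute (2) from the $Nk$ audits of each batch. Let $U_j$ be the median over the batches.
4. Select $\eta$ by (3).

## 4 AuditFedZO under Partial Participation

Now $m$ clients are sampled uniformly without replacement.

### 4.1 Sampling uncertainty

**Assumption 2 (Dissimilarity).** The server knows $\sigma_1,\dots,\sigma_p$ with $\frac1N\sum_i\|T_{ij}-T_j\|^2\le\sigma_j^2$.

Some assumption on the absent clients is necessary, by the argument of Bahadur & Savage (1956). Let $F_i(z)=\langle a,z\rangle$ for $i<N$ and $F_N(z)=-N\langle a,z\rangle$. With probability $1-m/N$ all participants agree, yet every step that helps them increases $F$.

The server converts the sample into $m$ *slots*. It lists the participants in random order. When $t$ distinct clients have been used, it fills the next slot with a uniformly chosen used client with probability $t/N$, and otherwise with the next listed client. Given the earlier slots, every client has probability $1/N$. The slots are therefore independent and uniform, and they are assigned before any probe is sent.

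### 4.2 The test with sampling margins

Fix a target gradient norm $\alpha>0$. Put
$$\beta=1+\sigma_1^2/\alpha^2,\qquad\tilde\sigma_1=\sigma_1\sqrt{10r/d},\qquad\tilde\sigma_j=\sigma_j\quad(j\ge2).$$

**Algorithm 2 ($m$ clients participate).** Put $M=M_0$ and $k=\lceil C_1(r\beta+ur^p/d)/m\rceil$, with $C_1=C_1(p)$ large. Let $n$ be the least odd integer with $n\ge\log(2p/\delta)$. Let $m_0=\lfloor m/2\rfloor$ and $b=\lfloor m/(2n)\rfloor$.

1. Draw $\mathcal V$. Every slot answers $k$ audits, all independent given $\mathcal V$.
2. Let $v$ be the average of $rT_{i1}(y)y$ over the audits of the first $m_0$ slots. Define $x$ from $v$ as in Algorithm 1.
3. Form $n$ disjoint batches of $b$ further slots. For $j=1,\dots,p$, let $U_j$ be the median over the batches of $B+8\tilde\sigma_j/\sqrt b$.
4. Select $\eta$ by (3).

## 5 Theoretical Guarantees

The upper bounds are proved in Appendices A and B, and the lower bounds in Appendix C. Throughout, $s=\sqrt{r/d}\,\|\nabla F(w)\|$.

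### 5.1 Full client participation

**Lemma 1 (Batch bound).** *Fix $\mathcal V$, $x\in\mathbb S$, $j\le p$ and $P_1,\dots,P_\ell\in\mathcal H_j$. Let $\bar P$ be their average. Put $\tau_l^2=\operatorname{Var}_yP_l(y)$ and $\bar\tau^2=\frac1\ell\sum_l\tau_l^2$. Then*
$$\Pr\big(B<\bar P(x)\big)\le CM^{-1/(2p)},\qquad\mathbb E\big(B-\bar P(x)\big)^2\le CM^2r^j\bar\tau^2/\ell .$$

The first bound does not depend on the scale of the polynomials, so no curvature bound is needed. The second is small because a polynomial of norm one has variance $O(1/d)$ on the sphere of a random subspace.

**Theorem 1 (True Armijo condition).** *Under Assumption 1, Algorithm 1 uses at most*
$$C\Big(r+\frac{u}{\log(1+dN/r^p)}\Big)$$
*probes per client and has the following properties.*

*(i) With probability at least $1-\delta$,*
$$F(w+\eta x)-F(w)\le c\eta\min\{U_1,\langle\nabla F(w),x\rangle\}+(\varepsilon-\bar\varepsilon)\eta. \tag{4}$$
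*If $\bar\varepsilon\ge\varepsilon$, then on the same event a nonzero step has $\langle\nabla F(w),x\rangle<0$ and satisfies the true Armijo condition with constant $c$.*

*(ii) If $s>0$ and $\varepsilon\le\bar\varepsilon\le\gamma s$, then $F(w+\eta x)\le F(w)-\gamma\Psi(s)$ with probability at least $3/4$.*

With $\bar\varepsilon=0$ the algorithm does not use $L$. Then (4) gives the inequality of Theorem 1 in Anonymous (2027), with predicted slope $-U_1$ and a model error no larger than theirs. That theorem assumes smoothness of $F$ alone. To cover this case, send all clients the same audits and average their answers, so that our theorem applies with $N=1$.

### 5.2 Partial client participation

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $r\ge u$ and $m\ge C_1u\beta$. Algorithm 2 uses at most*
$$C\big(m+r\beta+ur^p/d\big)$$
*probes in total. It satisfies Theorem 1(i). If $\|\nabla F(w)\|\ge\alpha$, it also satisfies Theorem 1(ii), with $\Lambda_j+\sigma_j$ in place of $\Lambda_j$ in $\Psi$.*

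The server may ignore all but $\lceil C_1u\beta\rceil$ randomly chosen participants, which removes the term $m$. If instead $m\ge r\beta+ur^p/d$, a constant number of probes per slot suffices. ProbFedZO uses $\Theta(mr^p)$ probes in total for the same subspace dimension.

**Corollary 1 (Aggregate progress).** *Suppose $F\ge F^\star$. Suppose the hypotheses of Theorem 1 or 2 hold at every point, with failure probability $\delta/T$, and define $\Psi$ using uniform upper bounds on the $\Lambda_j$ and $\sigma_j$. Put $s_0=\alpha\sqrt{r/d}$, and let*
$$\varepsilon\le\bar\varepsilon\le\gamma s_0,\qquad T\ge C\Big(\frac{F(w_0)-F^\star}{\Psi(s_0)}+\log\frac1\delta\Big).$$
*With probability at least $1-2\delta$, every move in $T$ rounds satisfies the true Armijo condition, and $\min_{t\le T}\|\nabla F(w_t)\|<\alpha$.*

For example, take full participation, suppose the quadratic term determines $\Psi$, and suppose $r^p\le dN$ and $r\ge\log(T/\delta)$. The leading term in each client's total upload is then $d\Lambda_2(F(w_0)-F^\star)/\alpha^2$. Interpolating in every round would multiply it by order $r^{p-1}$.

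### 5.3 Optimality

A *one-round rule* chooses probes anywhere in $\mathbb R^d$, possibly at random and differently for each client. After seeing the answers, it returns $z$ with $\|z\|\le1$. We restrict the clients to polynomials of degree at most $p$, so there is no model error.

- The rule is *$\delta$-sound* if $\Pr(F(w+z)>F(w))\le\delta$ for all such clients.
- It is *$(r,\gamma)$-productive* if $\Pr(F(w+z)\le F(w)-\gamma)\ge3/4$ whenever $\Lambda_2,\dots,\Lambda_p\le1$ and $\|\nabla F(w)\|\ge\sqrt{d/r}$.

Productivity is the guarantee of Theorem 1(ii), normalized so that $\Psi(s)\ge1$.

**Theorem 3 (Lower bounds).** *For each $\gamma\in(0,1)$ there are $c'>0$ and $r_0$, depending only on $p$ and $\gamma$, such that the following hold for $r_0\le r\le d$.*

*(i) Under full participation, a $\delta$-sound, $(r,\gamma)$-productive rule with at most $K$ probes per client has*
$$K\ge c'\min\Big\{r^p,\ r+\frac{u}{\log(1+dN/r^p)}\Big\}.$$

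*(ii) Let $m\le N/2$, $r\ge u$ and $\alpha=\sqrt{d/r}$. Suppose a rule is $\delta$-sound and $(r,\gamma)$-productive on the populations satisfying Assumption 2 with a given $\sigma_1$ and $\sigma_2=\dots=\sigma_p=0$. If it uses at most $Q$ probes in total, then $Q\ge c'(r\beta+ur^p/d)$.*

For small $\gamma$ both bounds are attained. In (i), Algorithm 1 attains the second entry of the minimum. Interpolation on $\mathcal V$ attains the first, since it yields $U_j=T_j(x)$ exactly and Lemmas 2(ii) and 3 below apply. Algorithm 2 attains (ii) whenever $m\ge C_1u\beta$. Letting $\delta\to0$ in (i) shows that interpolation is optimal among certificates that never fail.

## 6 Conclusion

Allowing a small failure probability lowers the cost of a one-round Armijo certificate from order $r^p$ to order $r+\log(1/\delta)$ whenever $r^p\le dN$. Theorems 1 and 3 give the optimal order for all other parameter values as well.

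The results have several limits. They use exact evaluations at a small probe radius, and the constants are not optimized. They concern gradient directions and do not recover the Newton direction of SurrFedZO. The margins of Algorithm 2 omit the finite-population factor $1-m/N$. We have run no experiments.

## A Audits and Random Subspaces

### A.1 Two inequalities for polynomials

We use two published results about a nonzero polynomial $P$ of degree at most $j$.

- If $X$ is standard Gaussian, then $\|P(X)\|_{L^4}\le3^{j/2}\|P(X)\|_{L^2}$ (hypercontractivity; Janson, 1997, Chapter 5).
- If $X$ is uniform on a convex body, then $\Pr(|P(X)|\le t\|P(X)\|_{L^2})\le Cj\,t^{1/j}$ for all $t>0$, with $C$ absolute (Carbery & Wright, 2001).

For $P\in\mathcal H_j$, $j\le p$, and $y$ uniform on $\mathbb S$, they imply
$$\|P(y)\|_{L^4}\le3^{j/2}\|P(y)\|_{L^2},\qquad\Pr\big(|P(y)|<t\|P(y)\|_{L^2}\big)\le Ct^{1/p}\quad(0<t\le1). \tag{5}$$
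To see this, write $X=Ry$ with $R$ independent of $y$, so that $P(X)=R^jP(y)$. The first inequality follows from the Gaussian case and $\|R^j\|_{L^2}\le\|R^j\|_{L^4}$. The second follows from the unit ball, where $R\le1$ and $\mathbb ER^{2j}=r/(r+2j)\ge1/(1+2p)$.

### A.2 Proof of Lemma 1

Consider one audit of $P$, with $\tau^2=\operatorname{Var}_yP(y)$, and condition on $y'$. As a function of $y$, the variable $W$ is the restriction to $\mathbb S$ of $P-a\|\cdot\|^j$. This function belongs to $\mathcal H_j$, because $a=0$ for odd $j$. Hence (1) gives $\mathbb E[Y\mid y']=P(x)$. Cauchy–Schwarz and (5), applied to $W$ and to $\mathcal K_j(x,\cdot)$, give
$$\operatorname{Var}(Y\mid y')\le9^jD_j\,\mathbb E[W^2\mid y'].$$
Odd polynomials have mean zero, so $\mathbb EW^2\le2\tau^2$ for either parity. Also $\mathbb E[W^2\mid y']\ge\tau^2$. Therefore
$$\mathbb EY=P(x),\qquad\operatorname{Var}Y\le2\cdot9^jr^j\tau^2,\qquad\Pr(|W|<t\tau)\le Ct^{1/p}. \tag{6}$$
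The second claim of the lemma follows by bounding the second moments of $\frac1\ell\sum_lY_l-\bar P(x)$ and of the last term in (2).

For the first claim we may assume $\bar\tau>0$, since otherwise $B=\bar P(x)$ almost surely. Put $\theta=(Mr^j\bar\tau^2/(2\ell))^{1/2}$. Chebyshev's inequality gives
$$\Pr\Big(\frac1\ell\sum_lY_l<\bar P(x)-\theta\Big)\le\frac{4\cdot9^j}{M}.$$
With $t=M^{-1/2}$, Markov's inequality and (6) give
$$\Pr\Big(\sum_l\tau_l^2\mathbf 1\{|W_l|<t\tau_l\}\ge\frac{\ell\bar\tau^2}{2}\Big)\le2CM^{-1/(2p)}.$$
Outside the second event, $\sum_lW_l^2\ge\ell\bar\tau^2/(2M)$, so the last term of (2) is at least $\theta$. Outside both events, $B\ge\bar P(x)$. ∎

### A.3 Random subspaces

**Lemma 2.** *The random subspace $\mathcal V$ has the following properties.*

*(i) If $T$ is a homogeneous polynomial of degree $j$ on $\mathbb R^d$, then $\mathbb E_{\mathcal V}\operatorname{Var}_{y\in\mathbb S}T(y)\le2j^2\|T\|^2/d$.*

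*(ii) With probability at least $9/10$, $\|\Pi\nabla F(w)\|\ge s/200$.*

*(iii) If $r\ge u$ and $\frac1N\sum_i\|a_i\|^2\le\sigma^2$, then $\frac1N\sum_i\|\Pi a_i\|^2\le10\sigma^2r/d$ with probability at least $1-\delta/2$.*

*Proof.* (i) Unconditionally, $y$ is uniform on the unit sphere of $\mathbb R^d$. On each great circle, $T$ is a trigonometric polynomial of degree at most $j$. Bernstein's inequality therefore bounds its spherical gradient by $j\|T\|$. The spherical Poincaré inequality gives $\operatorname{Var}T(y)\le j^2\|T\|^2/(d-1)$, and the expected conditional variance is no larger.

(ii) For a unit vector $a$, the law of $\|\Pi a\|^2$ is that of $X_r/X_d$, where $X_l$ is the sum of the first $l$ squared coordinates of one standard Gaussian vector. Chernoff's bound gives $\Pr(X_r\le r/2000)\le(e/2000)^{r/2}\le1/20$. Markov's inequality gives $\Pr(X_d\ge20d)\le1/20$.

(iii) The ratio $X_r/X_d$ is independent of $X_d$. Jensen's inequality thus gives $\mathbb Ee^{d\|\Pi a\|^2/4}\le\mathbb Ee^{X_r/4}=2^{r/2}$ for unit $a$. By convexity, the same bound holds with $\sum_i\|\Pi a_i\|^2/\sum_i\|a_i\|^2$ in place of $\|\Pi a\|^2$. The failure probability is at most $2^{r/2}e^{-10r/4}\le e^{-2r}\le\delta/2$. ∎

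## B Armijo Guarantees under Full and Partial Participation

### B.1 Transfer to the true objective

Let $v^\circ$ and $U_j^\circ$ be the quantities computed with exact Taylor coefficients, keeping the actual direction $x$. In Algorithm 1, set $U_1^\circ=T_1(x)$.

If each input changes by at most $\zeta$, then (2) changes by at most $5Mr^p\zeta$, by (1). So does a median of such bounds, and $v$ changes by at most $r\zeta$. Our choice of $h$ therefore ensures, deterministically,
$$|U_j-U_j^\circ|\le e_j:=L\Delta^{p+1-j}/p,\qquad\|v-v^\circ\|\le e_1. \tag{7}$$
Define the event $\mathcal G=\{T_j(x)\le U_j^\circ\text{ for }j=1,\dots,p\}$.

**Lemma 3.** *On $\mathcal G$, the conclusions of Theorem 1(i) hold. Suppose in addition that $U_1\le-t<0$, that $\varepsilon\le\bar\varepsilon\le(1-c)t/4$, and that $U_j^\circ\le C\Lambda_j$ for $j\ge2$. Then $F$ decreases by at least $\gamma\Psi(t)$. The same holds with larger numbers in place of the $\Lambda_j$.*

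*Proof.* The first claim is trivial for $\eta=0$, so let $\eta>0$. Since $\sum_je_j\Delta^{j-1}=L\Delta^p$, Assumption 1 and (7) give, for either $\chi\in\{U_1,T_1(x)\}$,
$$F(w+\eta x)-F(w)\le c\eta\chi+\eta\Big[(1-c)U_1+\sum_{j\ge2}U_j\eta^{j-1}+\varepsilon\Big].$$
Now (3) yields (4). If $\bar\varepsilon\ge\varepsilon$, then $T_1(x)\le U_1+e_1<e_1-\bar\varepsilon\le0$.

Under the additional hypotheses, $U_1+\bar\varepsilon<0$. Let $\eta_0=\gamma'\Psi(t)/t$ with $\gamma'\le1$. Then $\eta_0\le\Delta$ and $\Lambda_j\eta_0^{j-1}\le\gamma't$. The left side of (3) at $\eta_0$ is at most
$$-(1-c)t+Cp\gamma't+2\bar\varepsilon,$$
which is nonpositive for small $\gamma'$. Thus $\eta\ge\eta_0$, and (4) gives a decrease of at least $c\eta_0t$. ∎

We also use $\Psi(at)\ge a^2\Psi(t)$ for $0<a\le1$.

### B.2 Proof of Theorem 1

*Step 1: probes.* Each client answers $p(r+2nk)$ probes. If $A\ge1$, then $k=1$ and $n\le2+Cu/\log(1+A)$. If $A<1$, then $nk\le Cu/A\le Cu/\log(1+A)$.

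*Step 2: validity.* Given $\mathcal V$ and its basis, $x$ is fixed and the batches are independent. By Lemma 1, for large $M_0$ a batch bound falls below $T_j(x)$ with probability at most $q=\frac14(2+A)^{-1/(4p)}$. The median does so with probability at most
$$2^nq^{n/2}=(2+A)^{-n/(8p)}\le\delta/p.$$
Hence $\Pr(\mathcal G)\ge1-\delta$, and Lemma 3 gives (i).

*Step 3: progress.* Since $Ak\ge\max\{1,A\}$, Lemmas 1 and 2(i) give, for $j\ge2$,
$$\mathbb E\big(B-T_j(x)\big)^2\le\frac{CM^2r^p\Lambda_j^2}{dNk}=CM_0^2\,\frac{2+A}{Ak}\,\Lambda_j^2\le C\Lambda_j^2 .$$
The squared distance of a median from any number is at most twice the average squared distance. Also $|T_j(x)|\le\Lambda_j$. So $\mathbb E(U_j^\circ)^2\le C\Lambda_j^2$, and with probability at least $9/10$ we have $U_j^\circ\le C\Lambda_j$ for all $j\ge2$.

By Lemma 2(ii), with probability at least $9/10$ we have $U_1\le-s/200+e_1\le-s/400$, provided $\gamma$ is small. These two events and $\mathcal G$ hold together with probability at least $3/4$. Apply Lemma 3 with $t=s/400$. ∎

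### B.3 Proof of Theorem 2

The total number of probes is $2pmk$, which satisfies the stated bound. For large $C_1$ we have $b\ge1$ and $b\ge m/(Cu)$. Below, $C$ does not depend on $C_1$.

*Step 1: validity.* Apply Lemma 2(iii) to $a_i=\nabla F_i(w)-\nabla F(w)$. With probability at least $1-\delta/2$, the subspace satisfies $\operatorname{Var}_iT_{ij}(z)\le\tilde\sigma_j^2$ for all $z\in\mathbb S$ and all $j$. For $j\ge2$ this is immediate from Assumption 2.

Condition on such a subspace and on the first $m_0$ slots with their audits. Then $x$ is fixed and the batches are independent. By Chebyshev's inequality, the average of $T_{ij}(x)$ over a batch is below $T_j(x)-8\tilde\sigma_j/\sqrt b$ with probability at most $1/64$. Given the clients of the batch, Lemma 1 shows that $B$ is below that average with probability at most $1/64$, for large $M_0$.

The median therefore fails with probability at most $(4/32)^{n/2}\le e^{-n}\le\delta/(2p)$. Hence $\Pr(\mathcal G)\ge1-\delta$, and Lemma 3 applies.

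*Step 2: the direction.* Let $\|\nabla F(w)\|\ge\alpha$ and $g=\Pi\nabla F(w)$. Both $\sigma_1^2$ and $\Lambda_1^2$ are at most $\beta\|\nabla F(w)\|^2$. Given $\mathcal V$ and the client $i$, the vector $rT_{i1}(y)y$ has mean $\Pi\nabla F_i(w)$ and mean squared norm $r\|\Pi\nabla F_i(w)\|^2$. Splitting the variance between slots and audits, and using $\mathbb E\Pi=(r/d)I$, gives
$$\mathbb E\|v^\circ-g\|^2\le\frac rd\Big(\frac{\sigma_1^2}{m_0}+\frac{r\Lambda_1^2}{km_0}\Big)\le\frac{Cs^2}{C_1}.$$
Moreover, $T_1(x)=\langle g,x\rangle\le-\|v\|+\|v-g\|\le-\|g\|+2\|v-g\|$.

*Step 3: progress.* Lemma 1, Lemma 2(i) and the median inequality from B.2 give
$$\mathbb E\big(U_j^\circ-T_j(x)\big)^2\le C\Big(\frac{r^j\Lambda_j^2}{dbk}+\frac{\tilde\sigma_j^2}{b}\Big).$$
For $j=1$ we used $\mathbb E\operatorname{Var}_iT_{i1}(x)\le\mathbb E\frac1N\sum_i\|\Pi a_i\|^2\le\sigma_1^2r/d$. The right side is at most $Cs^2\beta/b\le Cs^2/C_1$ for $j=1$. It is at most $C(\Lambda_j+\sigma_j)^2$ for $j\ge2$.

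Take $C_1$ large. By Markov's inequality, with probability at least $9/10$,
$$2\|v^\circ-g\|+|U_1^\circ-T_1(x)|\le s/1000,\qquad U_j^\circ\le C(\Lambda_j+\sigma_j)\quad(j\ge2).$$
If the event of Lemma 2(ii) also holds, then $U_1\le-s/200+s/1000+3e_1\le-s/400$. Intersect with $\mathcal G$ and apply Lemma 3 as before. ∎

### B.4 Proof of Corollary 1

By a union bound, with probability at least $1-\delta$ every move satisfies the true Armijo condition and $F$ never increases.

Call round $t$ good if $\|\nabla F(w_t)\|<\alpha$ or if it decreases $F$ by at least $\gamma\Psi(s_0)$. Given the past, each round is good with probability at least $3/4$. By the Azuma–Hoeffding inequality, at least $T/2$ rounds are good, except with probability $e^{-T/8}\le\delta$.

On both events, if no gradient norm were below $\alpha$, the total decrease would be at least $\gamma T\Psi(s_0)/2>F(w_0)-F^\star$. This is impossible. ∎

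## C Proof of the Lower Bounds

Take $w=0$, and let $\omega$ denote all of the rule's randomness. Constants here may depend on $p$ and $\gamma$.

### C.1 The instances

Identify a symmetric $p$-tensor $T$ with the polynomial $T(z)=\langle T,z^{\otimes p}\rangle$. Write $\|\cdot\|_F$ for the Frobenius norm, so that $\|T\|\le\|T\|_F$.

Let $G$ be standard Gaussian in the space of symmetric tensors. For unit vectors $x,y$,
$$\mathbb E\big(G(x)-G(y)\big)^2=2-2\langle x,y\rangle^p\le p\|x-y\|^2 .$$
The Sudakov–Fernique inequality gives $\mathbb E\max_{\|x\|=1}G(x)\le\sqrt{pd}$. Hence $\mathbb E\|G\|\le2\sqrt{pd}+1\le3\sqrt{pd}$.

Let $g\sim\mathcal N(0,I_d)$ be independent of $G$, and let $\mathrm{He}_p$ be the monic probabilists' Hermite polynomial. Define
$$H(z)=\frac{\|z\|^p}{\sqrt{p!}}\,\mathrm{He}_p\Big(-\frac{\langle g,z\rangle}{\|z\|}\Big).$$
Since $\mathrm{He}_p$ has the parity of $p$, this is a homogeneous polynomial of degree $p$. Hermite orthogonality gives $\mathbb EH(z)H(z')=\langle z,z'\rangle^p$. The tensors $z^{\otimes p}$ span the symmetric tensors, so $\mathbb E[H\otimes H]$ is the identity. Thus every fixed orthogonal projection $\mathsf P$ satisfies
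$$\mathbb E\|\mathsf PH\|_F^2=\operatorname{rank}\mathsf P. \tag{8}$$

Put
$$a=\frac2{\sqrt r},\qquad\nu=\frac1{120\sqrt{pdN}},\qquad\lambda=9\sqrt{p!}\,(2/\gamma)^{p-1}r^{-p/2}.$$
Let $F_i(z)=\|z\|^2/2$ for $i\ge2$, and $F_1(z)=\|z\|^2/2+N(a\langle g,z\rangle+T(z))$. Then
$$F(z)=a\langle g,z\rangle+\|z\|^2/2+T(z).$$
We compare two laws:
$$\mathbb P_0:\ T=\nu G,\qquad\qquad\mathbb P_1:\ T=\lambda H+\sqrt{\nu^2+\lambda^2}\,G.$$

### C.2 Proof of Theorem 3(i)

Let $z$ be the output, and put $\xi=-\langle g,z\rangle$.

*Step 1: a productive step correlates with $g$.* Under $\mathbb P_0$, Markov's inequality gives $\|T\|\le1/(2\sqrt N)$ with probability at least $19/20$. For large $r_0$, also $\|g\|\ge\sqrt d/2$ with probability at least $19/20$.

On both events, $\Lambda_j\le1$ for $j\ge2$ and $\|\nabla F(0)\|\ge\sqrt{d/r}$. In addition, $F(z)\ge-a\xi$, because $|T(z)|\le\|z\|^2/2$ on the unit ball. Productivity therefore implies
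$$\mathbb P_0\big(\xi\ge\gamma\sqrt r/2\big)\ge\tfrac9{10}\cdot\tfrac34\ge\tfrac23. \tag{9}$$

*Step 2: the term $r$.* Let $g'$ be the projection of $g$ onto the span of client 1's probes. Under $\mathbb P_0$, the output is a function of $(\omega,G,g')$. Given these, $\xi$ has mean $-\langle g',z\rangle$ and variance at most one. So $\mathbb E_0\xi^2\le K+1$. With (9), this gives $K\ge\gamma^2r/6-1\ge c'r$.

*Step 3: the two laws are hard to distinguish.* Let $\mathsf P$ project onto the span of the tensors $z_l^{\otimes p}$, where the $z_l$ are client 1's probes. It depends only on $\omega$ and has rank $k\le K$. Put $Z=\mathsf PT$. The output is a function of $\mathcal O=(\omega,g,Z)$.

Given $(\omega,g)$, the law of $Z$ on the range of $\mathsf P$ is $\mathcal N(0,\nu^2I)$ under $\mathbb P_0$. It is $\mathcal N(\lambda\mathsf PH,(\nu^2+\lambda^2)I)$ under $\mathbb P_1$. The Kullback–Leibler divergence of the first from the second is
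$$\frac k2\log\Big(1+\frac{\lambda^2}{\nu^2}\Big)+\frac{k\nu^2+\lambda^2\|\mathsf PH\|_F^2}{2(\nu^2+\lambda^2)}-\frac k2 .$$
By (8), the last two terms cancel in expectation over $g$. Hence
$$\mathrm{KL}\big(\mathbb P_0^{\mathcal O}\,\|\,\mathbb P_1^{\mathcal O}\big)\le\frac K2\log\Big(1+\frac{\lambda^2}{\nu^2}\Big)\le CK\log\Big(1+\frac{dN}{r^p}\Big). \tag{10}$$

*Step 4: a sound rule must distinguish them.* We may assume $K\le c''r^p$ for a small constant $c''$, since otherwise we are done. Consider the $\mathcal O$-measurable event
$$\mathcal B=\big\{\xi\ge\gamma\sqrt r/2,\quad\|\mathsf PH\|_F\le\sqrt{20K},\quad\|Z\|\le1/2\big\}.$$
Since $\mathsf PG=\mathbb E[G\mid\omega,\mathsf PG]$, Jensen's inequality gives $\mathbb E\|\mathsf PG\|\le\mathbb E\|G\|$. Then (8), (9) and Markov's inequality yield $\mathbb P_0(\mathcal B)\ge\frac23-\frac1{20}-\frac1{20}\ge\frac12$.

Under $\mathbb P_1$ and given $\mathcal O$, the tensor $(I-\mathsf P)G$ is a centered Gaussian. Thus $F(z)$ is symmetrically distributed about
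$$\mu=-a\xi+\|z\|^2/2+Z(z)+\lambda\big(H(z)-(\mathsf PH)(z)\big).$$
On $\mathcal B$ we have three bounds:

- $\|z\|^2/2+Z(z)\ge0$, because $\|z\|\le1$ and $\|Z\|\le1/2$.
- $H(z)\ge\xi^p/(2\sqrt{p!})$, because $\xi/\|z\|\ge\gamma\sqrt{r_0}/2$ and $\mathrm{He}_p(t)\ge t^p/2$ for large $t$.
- $|(\mathsf PH)(z)|\le\sqrt{20K}\le\xi^p/(4\sqrt{p!})$, for small $c''$.

It follows that $\mu\ge-a\xi+\lambda\xi^p/(4\sqrt{p!})$, which is positive by the choice of $\lambda$. So on $\mathcal B$ the step increases $F$ with conditional probability at least $1/2$. Soundness gives $\mathbb P_1(\mathcal B)\le2\delta$.

The data-processing inequality now yields
$$\mathrm{KL}\big(\mathbb P_0^{\mathcal O}\,\|\,\mathbb P_1^{\mathcal O}\big)\ge\mathbb P_0(\mathcal B)\log\frac1{\mathbb P_1(\mathcal B)}-\log2\ge\frac12\log\frac1{8\delta}\ge\frac u4 .$$
With (10), this gives $K\ge c'u/\log(1+dN/r^p)$. Together with Step 2, it proves (i). ∎

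### C.3 Proof of Theorem 3(ii)

Identical clients satisfy Assumption 2. On them, the rule is a one-client rule with $Q$ probes. Part (i) with $N=1$, together with $\log(1+t)\le t$ and $u\le r\le d$, gives
$$Q\ge c'\min\{r^p,\ r+ur^p/d\}\ge\tfrac12c'(r+ur^p/d).$$

It remains to prove $Q\ge c'r\sigma_1^2/\alpha^2$ for $\sigma_1>0$. Take independent standard Gaussian vectors $g,\zeta_1,\dots,\zeta_N$, let $\bar\zeta$ be the average of the $\zeta_i$, and set
$$F_i(z)=\langle ag+\theta(\zeta_i-\bar\zeta),z\rangle,\qquad\theta^2=\frac{\sigma_1^2}{20d}.$$
Then $F(z)=-a\xi$. Assumption 2 holds with probability at least $19/20$, so (9) holds as before.

Condition on the participants and on $\omega$. The participants' vectors $\zeta_i-\bar\zeta$ have joint covariance $(I_m-\mathbf 1\mathbf 1^\top/N)\otimes I_d\succeq I/2$. They can therefore be written as independent $\mathcal N(0,I_d/2)$ vectors plus an independent Gaussian remainder. We reveal the remainder to the rule.

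Let $\Pi_i$ project onto the span of client $i$'s probes. The posterior of $g$ is Gaussian with covariance $(I+J)^{-1}$, where $J=(2a^2/\theta^2)\sum_i\Pi_i$. Its mean has expected squared norm $\operatorname{tr}(I-(I+J)^{-1})\le\operatorname{tr}J$. Since $\|z\|\le1$ and $\alpha^2=d/r$,
$$\frac{\gamma^2r}{6}\le\mathbb E\xi^2\le1+\frac{2a^2Q}{\theta^2}=1+\frac{160\,\alpha^2Q}{\sigma_1^2}.$$
For large $r_0$, this gives $Q\ge c'r\sigma_1^2/\alpha^2$. ∎
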